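# Weak Deltas, Full Recovery: Preference Tuning Can Erase the Random Error of a High-Dimensional Linear Student

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference pairs from two weak models can improve a stronger one. The original guarantee for this effect is a small gain, quadratic in the gap between the teachers. We show that weak pairs can carry enough signal for full recovery.

We study a utility and a student that are linear in $d$ fixed features. The student's parameter error is a bias plus a Gaussian term independent of the teachers. We require that the better teacher keep its advantage on every slab of feature space, that this advantage cover nearly all directions, and that independent pairs be nearly orthogonal. Then gradient descent on a simple nonconvex preference loss removes the Gaussian term, to any prescribed accuracy, using $O(d)$ pairs. The teachers' absolute quality plays no role, although the hidden constants are very large. On some such data, DPO gains almost nothing and the chosen responses alone are useless.

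We also determine the cost of recovery for Gaussian inputs in large dimension, with an unbiased student whose error is isotropic. If one teacher is at least as accurate as the other on every input and better by $\delta$ on average, then $d\,(1/\delta)^{\Theta(1/\varepsilon^2)}$ pairs are necessary and sufficient for error $\varepsilon$. An efficient algorithm achieves this with $\varepsilon^{-4}$ in the exponent.

## 1 Introduction

Weak supervision is expected to run out. Two poor teachers may both fail on every hard prompt and differ only on a sliver of easy ones. A student that already outperforms them would seem to have little to learn from that sliver.

Geng et al. (2025) showed that it has something to learn. Their *delta learning hypothesis* holds that the difference between a weak response and a weaker one can drive learning, even when imitating the weak response does harm. They support it with language model experiments and with a theorem for logistic regression. That theorem assumes Gaussian inputs and linear teachers, and it guarantees a gain of the order of the squared teacher gap. They leave open which properties of a delta matter besides its size, and how the answer depends on the tuning algorithm. We take up the strongest form of their question: *can a fixed pair of weak teachers bring a student all the way to the ground truth?*

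We show that it can, for linear students whose errors are random and independent of the teachers. Three properties of the data suffice: **no systematic regression**, **coverage** and **diversity** (Theorem 3.1). The features need not be Gaussian, the teachers need not be linear, and many individual preferences may be wrong.

In binary classification the result takes a simple form (Corollary 3.2). Take any two teachers such that one is at least as accurate as the other on every input, and better by a constant on average. Take any high-dimensional isotropic features with bounded third moments and anti-concentration, such as low-degree polynomials of a log-concave input. Then a student with unbiased Gaussian error can be tuned to accuracy $1-\varepsilon$. It becomes correct even on inputs where both teachers are always wrong.

The mechanism is that a student's random error exposes itself. In high dimension it pushes a few of the teachers' easy comparisons onto the student's decision boundary, and the features of those comparisons point along the error. A loss that concentrates on close calls can read the error off and subtract it. DPO cannot, because its update to a linear student does not depend on what the student initially believes.

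For Gaussian inputs we prove more. The teachers correct *every* bounded error outside a subspace whose dimension does not grow with $d$ (Theorem 4.1). We also find the optimal sample complexity up to a constant in the exponent (Theorem 4.2). In the worst case recovery is slow, and the attainable error depends only logarithmically on the size of the delta.

## 2 A Warm-up Example

We start with a dataset that looks nearly worthless under the usual training methods.

**Setting.** Inputs are $x\sim\mathcal N(0,I_d)$ and labels are $y^*=\mathbb 1\{\langle\theta^*,x\rangle\ge0\}$, with $\|\theta^*\|=1$. A model $\theta$ has accuracy $1-\angle(\theta,\theta^*)/\pi$. The student is
$$\theta_0=\theta^*+\sigma\xi/\sqrt d,\qquad \xi\sim\mathcal N(0,I_d),\tag{1}$$
where $\xi$ is independent of the teachers and the data. Two arbitrary, possibly randomized teachers supply a chosen label $y_c$ and a rejected label $y_r$ in $\{0,1\}$.

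**Definition.** The teachers are **$\delta$-monotone** if
$$\Pr[y_c=y^*\mid x]\ge\Pr[y_r=y^*\mid x]\ \text{ for all }x,\qquad \Pr[y_c=y^*]-\Pr[y_r=y^*]\ge\delta .$$

**Data.** Let $\theta^*$ be uniform among unit vectors with first coordinate zero, and let $0<\delta<1/4$. The chosen teacher outputs $y_c=\mathbb 1\{x_1\ge0\}$. The rejected teacher agrees with it except on
$$W=\{x:\ x_1\langle\theta^*,x\rangle>0,\ \ |\langle\theta^*,x\rangle|\le|x_1|\tan(\pi\delta)\}.$$
This set has probability $\delta$, and $y_c$ is correct on it. So the teachers are $\delta$-monotone, with accuracies $1/2$ and $1/2-\delta$.

**Training.** Write $z=(y_c-y_r)x$. The DPO loss (Rafailov et al., 2023) is $\log(1+\exp(-\beta\langle\theta-\theta_0,z\rangle))$. The loss analyzed by Geng et al. is $-\langle\theta,z\rangle$.

**Proposition 2.1.** *Fix $\sigma>0$ and let $d\to\infty$ in this example. The following hold for any amount of data.*

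*(a) Any estimator that uses only $\theta_0$ and the examples $(x,y_c)$ has expected cosine with $\theta^*$ at most $(1+\sigma^2)^{-1/2}+o(1)$, which is the student's initial value.*

*(b) Run gradient descent or SGD from $\theta_0$ on either loss above, with hyperparameters and stopping time independent of $\xi$. The output $\theta$ satisfies*
$$\cot^2\angle(\theta,\theta^*)\le\sigma^{-2}+\tan^2(\pi\delta)+o_P(1).$$

The proof is in Appendix E. With $\sigma=1$ and $\delta=0.05$, the student starts at 75% accuracy and DPO reaches at most about 75.2%. We will see that, for large $d$, the same teachers suffice for any accuracy below 100%.

## 3 Full Recovery from Weak Deltas

### 3.1 Setup and Notation

**Preference data.** Prompts and responses are now arbitrary. A response has features $\phi(x,y)\in\mathbb R^d$ and utility $\mu(x,y)=\langle\theta^*,\phi(x,y)\rangle$, with $\|\theta^*\|=1$. The **delta** of a preference pair is
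$$z=\phi(x,y_c)-\phi(x,y_r).$$
Its true quality gap $\langle\theta^*,z\rangle$ is never observed. For a policy $\pi_\theta(y\mid x)\propto\exp\langle\theta,\phi(x,y)\rangle$, the margin $\langle\theta,z\rangle$ is the log-probability ratio of the two responses. We assume the normalization
$$\|z\|^2\le d\ \text{ almost surely},\qquad \mathbb E[zz^\top]\preceq I.\tag{2}$$

**Student.** We generalize (1) to
$$\theta_0=\theta^*+b+A\xi/\sqrt d,\qquad \|b\|\le R,\quad\|A\|_{\rm op}\le R.\tag{3}$$
The bias $b$ and the matrix $A$ are unknown. They and the law of $z$ are fixed before $\xi\sim\mathcal N(0,I_d)$ is drawn. The initial mean squared error is $\|b\|^2+\|A\|_F^2/d$.

**Informative deltas.** We call the data **$(\kappa,\eta)$-informative** if there is a random variable $\omega\in[0,1]$, jointly distributed with $z$, for which three conditions hold.

- **C1 (no systematic regression).** For every $v\in\mathbb R^d$,
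$$\mathbb E\big[\langle\theta^*,z\rangle\,\mathbb 1\{|\langle v,z\rangle|\le1\}\big]\ \ge\ \mathbb E\big[\omega\,\mathbb 1\{|\langle v,z\rangle|\le1\}\big]-\eta .$$
- **C2 (coverage).** The matrix $\mathbb E[\omega zz^\top]$ has at most $\eta d$ eigenvalues below $\kappa$.
- **C3 (diversity).** For an independent copy $z'$ of $z$, $\ \mathbb E|\langle z,z'\rangle|^3\le\eta d^2$.

The weight $\omega$ marks where the chosen side has an advantage. It may vanish on most pairs, and the learner does not know it. A slab $\{|\langle v,z\rangle|\le1\}$ consists of the pairs that some linear score regards as close calls. C1 asks that the advantage persist, on average, within each slab.

Condition C1 holds whenever the expected gap is nonnegative given the prompt and the *unordered* pair of responses: take $\omega$ to be that expectation, capped at 1. This covers three common sources of data:

- independent samples from two teachers whose ratio $\pi_c(y\mid x)/\pi_r(y\mid x)$ is nondecreasing in utility on each prompt;
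- corruptions that never raise utility;
- a judge that orders each pair correctly with probability at least $1/2$.

Condition C3 involves no labels. If $\mathbb E|\langle v,z\rangle|^3\le K$ for all unit $v$, it holds with $\eta=K/\sqrt d$.

**Training.** We use the loss
$$\mathcal L(\theta;z)=-\lambda\,\operatorname{arsinh}\big(\langle\theta,z\rangle/\tau\big)+\tfrac12\|\theta-\theta_0\|^2 .$$
With a fresh batch of $m$ pairs at each step, SGD reads
$$\theta_{t+1}=\theta_t+h\Big(\theta_0-\theta_t+\frac\lambda m\sum_{i=1}^m k(\langle\theta_t,z_{t,i}\rangle)\,z_{t,i}\Big),\qquad k(s)=\frac1{\sqrt{s^2+\tau^2}}.\tag{4}$$
Each pair is weighted by how undecided the student is about it.

### 3.2 Informative Deltas Erase Random Error

**Theorem 3.1.** *For all $\varepsilon,\kappa\in(0,1)$ and $R\ge1$ there are positive constants $\eta,\lambda,\tau,h,T,C$, depending only on $(\varepsilon,\kappa,R)$, with the following property. If the data satisfy (2) and are $(\kappa,\eta)$-informative, and the student satisfies (3), then $T$ steps of (4) with $m\ge Cd$ give*
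$$\mathbb E\|\theta_T-\theta^*\|^2\le\|b\|^2+\varepsilon^2 .$$

The term $\|A\|_F^2/d$ has disappeared from the student's error. An unbiased student recovers the utility vector itself, so what it learns also applies to responses better than any in the data.

The constants do not depend on $d$, but they are very large. Our bounds on $C$ and $1/\eta$ are triply exponential in $\mathrm{poly}(R/\varepsilon\kappa)$, and so small an $\eta$ requires large $d$. Section 4 gives singly exponential bounds for Gaussian inputs and shows that one exponential is unavoidable.

For classification, all three conditions follow from monotonicity and mild regularity. Call features $\varphi(x)\in\mathbb R^d$ **$K$-regular** if $\mathbb E[\varphi\varphi^\top]=I$ and, for all unit $v$ and $r\in(0,1)$,
$$\mathbb E|\langle v,\varphi\rangle|^3\le K,\qquad \Pr[|\langle v,\varphi\rangle|\le r]\le Kr^{1/K}.$$

**Corollary 3.2.** *Fix $\varepsilon,\delta\in(0,1)$ and $K,R\ge1$, and let $d$ be large enough in terms of these. Let $\varphi$ be $K$-regular, let $y^*=\mathbb 1\{\langle\theta^*,\varphi(x)\rangle\ge0\}$, and let the student satisfy (3) with $b=0$. For any $\delta$-monotone teachers, running (4) on $O(d)$ truncated and rescaled deltas yields a classifier with expected error at most $\varepsilon$.*

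Carbery and Wright (2001) prove that, under any log-concave probability measure, a nonzero polynomial $p$ of degree at most $\ell$ satisfies $\|p\|_3\le C_\ell\|p\|_2$ and $\Pr[|p|\le r\|p\|_2]\le C\ell r^{1/\ell}$. So any orthonormal family of such polynomials is $K(\ell)$-regular. The corollary therefore covers polynomial threshold students of every fixed degree, under every log-concave input distribution.

### 3.3 Proof Sketch

The full proofs are in Appendices A and B. Let $G(\theta)=\mathbb E[k(\langle\theta,z\rangle)z]$.

**Close calls pull toward the truth.** The weight $k$ is a mixture of slab indicators, and $|s\,k(s)|\le1$. So C1 gives
$$\langle G(\theta),\theta^*-\theta\rangle\ge\mathbb E[\omega k(\langle\theta,z\rangle)]-O(1).$$
If the student's margins have positive $\omega$-weighted density near zero, the first term grows like $\log(1/\tau)$.

**Leftover noise creates close calls.** Suppose the iterate has the form $a+B\xi/\sqrt d$, with $B$ non-negligible. By C2, a fixed share of the useful pairs then have Gaussian margins with variance bounded below. This gives a density at zero that does not depend on $\tau$. For small $\tau$, the resulting pull overwhelms the regularizer's pull back toward the noise.

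**Diversity keeps the noise Gaussian.** The remaining danger is that training reshapes the noise so that it avoids the boundary without shrinking. We show that under C3 the gradient is almost an affine function of $\xi$. The iterates therefore keep the form $a+B\xi/\sqrt d$ up to a small remainder, and the first two steps apply throughout training.

## 4 Analysis

We return to Gaussian inputs, with $z=(y_c-y_r)x$ and arbitrary teachers. In this section $c$ and $C$ are absolute constants.

### 4.1 Which errors can weak teachers correct?

Here the student's error need not be random. We use a Gaussian weight in place of $k$, one pair per step, and projection onto the unit ball:
$$\theta\leftarrow\operatorname{Proj}\Big(\theta+h\Big(\theta_0-\theta+\lambda\exp\Big(-\frac{\langle\theta,z\rangle^2}{2\tau^2\|\theta\|^2}\Big)z\Big)\Big).\tag{5}$$
We start at $\operatorname{Proj}(\theta_0)$ and take the weight to be 1 at $\theta=0$.

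**Theorem 4.1.** *Let $x\sim\mathcal N(0,I_d)$, $\varepsilon,\kappa\in(0,1)$ and $R\ge1$. Suppose that*
$$\mathbb E\langle\theta^*,z\rangle\ge\kappa,\qquad \mathbb E[\langle\theta^*,z\rangle\mathbb 1\{|\langle v,z\rangle|\le1\}]\ge0\ \text{ for all }v.$$
*Put $\Gamma=(2/\kappa)^{CR^2/\varepsilon^4}$. There is a subspace $U$ of dimension at most $\Gamma$, not depending on the student, such that the following holds. For every $\theta_0$ with $\|\theta_0-\theta^*\|\le R$, at most $\Gamma d$ steps of (5) produce $\hat\theta$ with*
$$\mathbb E\|\hat\theta-\theta^*\|^2\le\|P_U(\theta_0-\theta^*)\|^2+\varepsilon^2 .$$
*The hyperparameters depend only on $\varepsilon,\kappa,R,d$. All $\delta$-monotone teachers satisfy the hypotheses with $\kappa=\delta^2/2$.*

Here $P_U$ is the orthogonal projection onto $U$. The teachers thus have a blind spot of bounded dimension, and outside it they correct everything. For the student (1), the first term has mean at most $\sigma^2\Gamma/d$. The proof is in Appendix C.

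### 4.2 How many pairs does recovery take?

Let $n^*$ be the least number of pairs with which some estimator, given the student (1), achieves $\|\hat\theta-\theta^*\|\le\varepsilon$ with probability $2/3$, for every $\theta^*$ and all $\delta$-monotone teachers.

**Theorem 4.2.** *Let $x\sim\mathcal N(0,I_d)$, $0<\delta\le1/8$ and $0<\varepsilon\le c\min(1,\sigma)$. For $d\ge d_0(\varepsilon,\delta,\sigma)$,*
$$d\,(1/\delta)^{c/\varepsilon^2}\ \le\ n^*\ \le\ d\,(1/\delta)^{C/\varepsilon^2}.$$

In this regime the best worst-case error from $n$ pairs is of order
$$\sqrt{\frac{\log(1/\delta)}{\log(n/d)}}.$$
The size of the delta affects the speed of learning, but it sets no ceiling. The estimator behind the upper bound is not computationally efficient. The proof is in Appendix D.

### 4.3 Can the conditions be dropped?

**A positive average gap cannot replace C1.** With two linear teachers, the data depend only on the teachers' parameters. They say nothing about the direction of the component of $\theta^*$ orthogonal to both.

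**Coverage is needed.** If the deltas lie in a fixed subspace, their law can be the same for every direction of the component of $\theta^*$ outside it.

**Diversity is needed.** Let half the coordinates of $\theta^*$ equal $\sqrt{2/(5d)}$, and let the rest be twice as large. Let $z$ be $\sqrt d$ times a uniformly random coordinate vector. Every preference is correct, and C1 and C2 hold with $\omega=\kappa=\sqrt{2/5}$. Yet the data do not reveal which half is which. Here $\mathbb E|\langle z,z'\rangle|^3=d^2$.

**The student is needed.** The teachers $y_c=\mathbb 1\{x_1\ge0,\,x_2\ge0\}$ and $y_r=0$ are $\frac14$-monotone for every $\theta^*$ in the positive quadrant of the first two coordinates. So unlimited data need not determine $\theta^*$, and no method can remove an arbitrary bias.

## 5 Related Work

**Learning from weak preferences.** Geng et al. (2025) require only a gap between linear teachers, together with a condition on their errors, and obtain a small gain. Our conditions on the gap are stronger and do not cover generic linear teachers. In exchange we obtain full recovery, with general teachers and features. Lee et al. (2026) study empirically which differences within a pair matter. Curci et al. (2026) show that DPO on a single teacher pair can learn generator-specific style, and the coordinate $x_1$ in our warm-up is such a feature. Like SimPO (Meng et al., 2024), our loss uses a margin that is not measured relative to a reference model.

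**Weak-to-strong generalization.** Following Burns et al. (2024), theory has explained how a student can surpass a single teacher. Explanations include misfit (Charikar et al., 2024), random-feature geometry (Medvedev et al., 2025; Oliveira and Paquette, 2026) and benign overfitting, which can give perfect accuracy in a spiked model (Wu and Sahai, 2025). These results use one teacher's labels, which Proposition 2.1(a) shows can be useless in our setting.

Self-training is closer in mechanism. It can remove a Gaussian spurious component from a classifier (Y. Chen et al., 2020) or boost a weak classifier in a mixture model (Frei et al., 2022). Those results rely on separation in the unlabeled inputs, whereas ours apply even to isotropic Gaussian inputs.

**Halfspaces with label noise.** Setting $y_r=1-y_c$ makes monotone teachers the same as Massart noise with flip rates up to $1/2$. For Gaussian inputs, Diakonikolas et al. (2022) achieve excess error $\varepsilon$ in this model with $d^{O(\log(1/\varepsilon))}$ samples, and prove a matching statistical-query lower bound. The parameter itself is not identifiable in general. Our results show that a randomly perturbed warm start permits parameter recovery from $O(d)$ samples, for fixed $\varepsilon$ and $\delta$ and large $d$, well beyond Gaussian inputs.

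**Techniques we borrow.** Gradients concentrated at the boundary, and inverse-margin weights, come from the Massart literature (Diakonikolas et al., 2020; S. Chen et al., 2020; Chandrasekaran et al., 2025; Diakonikolas and Zarifis, 2025). Lemma C.1 adapts the influence-matrix argument of Diakonikolas et al. (2021). Condition C3 is related to the near-orthogonality condition of Diaconis and Freedman (1984). Tracking iterates by a Gaussian surrogate is in the spirit of state evolution (Bayati and Montanari, 2011).

## 6 Conclusion

A small delta between weak teachers can remove all of a high-dimensional linear student's random error. It suffices that the advantage is consistent across slabs and spread over diverse pairs, and that the loss attends to the student's own close calls.

**Limitations.** We assume fixed features and a realizable utility, and we report no experiments. Errors that the student shares with its teachers count as bias and may survive. The constants are too large to guide practice. It remains open whether one exponential suffices in Theorem 3.1, and whether an efficient algorithm attains the exponent of Theorem 4.2.

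## A Proof of Theorem 3.1

### A.1 Preliminaries

Throughout, $\tau\in(0,1)$. The weight satisfies
$$0<k\le\tau^{-1},\qquad |k'|\le\tau^{-2},\qquad |k''|\le2\tau^{-3},\qquad |s\,k(s)|\le1 .$$
By (2) and Cauchy–Schwarz, $\|\mathbb E[fz]\|\le(\mathbb Ef^2)^{1/2}$ for any scalar random variable $f$. Hence $\|G\|\le\tau^{-1}$, and $G$ is $\tau^{-2}$-Lipschitz.

Let $\mathcal H$ be the Hilbert space of square-integrable $\mathbb R^d$-valued functions of $\xi$. Let $\Pi$ be the orthogonal projection onto the affine functions. For an affine function $\psi=a+B\xi/\sqrt d$,
$$\|\psi\|_{\mathcal H}^2=\|a\|^2+\|B\|_F^2/d.$$
For fixed $z$, we can write $\langle\psi,z\rangle=a_z+s_zN_z$. Here $a_z=\langle a,z\rangle$, $s_z=\|B^\top z\|/\sqrt d$, and $N_z$ is a standard normal variable linear in $\xi$. We write $\|B\|_*$ for the nuclear norm.

### A.2 Three Lemmas

**Lemma A.1.** *Under C1, every $\theta$ satisfies*
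$$\langle G(\theta),\theta^*-\theta\rangle\ge\mathbb E[\omega k(\langle\theta,z\rangle)]-1-\eta/\tau .$$

*Proof.* We have $k(s)=\int_0^\infty\mathbb 1\{|s|\le r\}(-k'(r))\,dr$, and $-k'\ge0$ has integral $1/\tau$ on $(0,\infty)$. Apply C1 with $v=\theta/r$ and integrate. This gives $\langle G(\theta),\theta^*\rangle\ge\mathbb E[\omega k(\langle\theta,z\rangle)]-\eta/\tau$. Finally, $\langle G(\theta),\theta\rangle\le1$ because $s\,k(s)\le1$. ∎

**Lemma A.2.** *Let $0<\nu\le M$ and $p=\nu^2/(4M^2)$. Assume (2) and C2 with $\eta\le p/2$. There is $q=q(\nu,M,\kappa)>0$ such that every affine $\psi$ with $\|\psi\|_{\mathcal H}\le M$ and $\|B\|_*\ge\nu d$ satisfies*
$$\mathbb E_\xi\,\mathbb E[\omega k(\langle\psi,z\rangle)]\ge q\log(1/\tau).$$

*Proof.* Suppose $B$ has $j$ singular values that are at least $\nu/2$. Then
$$\nu d\le\nu d/2+\sqrt j\,\|B\|_F\le\nu d/2+M\sqrt{jd},$$
so $j\ge pd$. Let $P$ project onto the corresponding left singular vectors, and put $Y=\|Pz\|^2/d\in[0,1]$. Then $s_z^2\ge\nu^2Y/4$.

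The trace of $P\,\mathbb E[\omega zz^\top]$ is at least the sum of the $j$ smallest eigenvalues of $\mathbb E[\omega zz^\top]$. So $\mathbb E[\omega Y]\ge\kappa(p-\eta)\ge2g$, where $g=\kappa p/4$. It follows that $\mathbb E[\omega\mathbb 1\{Y\ge g\}]\ge g$.

By (2), $\mathbb E[a_z^2+s_z^2]\le M^2$. Put $S^2=2M^2/g$. Markov's inequality shows that the event
$$\mathcal E=\{Y\ge g,\ a_z^2+s_z^2\le S^2\}$$
has $\mathbb E[\omega\mathbb 1_{\mathcal E}]\ge g/2$. On $\mathcal E$, the density of $a_z+s_zN_z$ on $[-1,1]$ is at least
$$f_0=\frac1{\sqrt{2\pi}\,S}\exp\Big(-\frac{2(S+1)^2}{\nu^2g}\Big).$$
Since $\int_{-1}^1k=2\operatorname{arsinh}(1/\tau)\ge2\log(1/\tau)$, we may take $q=gf_0$. ∎

**Lemma A.3.** *Under (2) and C3, every affine $\psi$ satisfies*
$$\|G(\psi)-\Pi G(\psi)\|_{\mathcal H}^2\le2\tau^{-6}\|B\|_{\rm op}^4\,\eta^{1/3}.$$

*Proof.* Expand $k(a_z+s_zN_z)=\sum_jc_j(z)H_j(N_z)$ in orthonormal Hermite polynomials. Let $r_z$ be the part with $j\ge2$. Then $G(\psi)-\Pi G(\psi)=\mathbb E_z[r_zz]$. Differentiating the expansion twice gives
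$$\sum_{j\ge2}c_j(z)^2\le\tfrac12\sum_jj(j-1)c_j(z)^2=\tfrac12s_z^4\,\mathbb E_\xi\, k''(a_z+s_zN_z)^2\le2s_z^4\tau^{-6}.$$

Put $Q=BB^\top$ and $X=z^\top Qz'$. If $s_zs_{z'}>0$, the correlation of $N_z$ and $N_{z'}$ is $\rho=X/(d\,s_zs_{z'})$. Therefore
$$|\mathbb E_\xi[r_zr_{z'}]|=\Big|\sum_{j\ge2}c_j(z)c_j(z')\rho^j\Big|\le2\tau^{-6}\rho^2s_z^2s_{z'}^2=2\tau^{-6}X^2/d^2 .$$
If $s_zs_{z'}=0$, the left side vanishes and the final bound still holds.

By (2), $|X|\le\|Q\|_{\rm op}d$ and $\mathbb EX^2\le\|Q\|_F^2\le\|Q\|_{\rm op}^2d$. So $\mathbb E|X|^3\le\|Q\|_{\rm op}^3d^2$. Hölder's inequality and C3 now give
$$\|\mathbb E_z[r_zz]\|_{\mathcal H}^2\le\frac{2}{\tau^6d^2}\,\mathbb E\big[|\langle z,z'\rangle|X^2\big]\le\frac{2}{\tau^6d^2}(\eta d^2)^{1/3}\big(\|Q\|_{\rm op}^3d^2\big)^{2/3},$$
which is the claim. ∎

### A.3 The Affine Process Converges

Set $\gamma=\varepsilon^2/16$, $M=3R$ and $\nu=\gamma/R$. Take $p$ and $q$ from Lemma A.2, and choose
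$$\lambda=\gamma,\qquad\tau=\exp\Big(-\frac{RM}{\gamma q}\Big),\qquad h=\frac{\gamma}{(3R+1/\tau)^2},\qquad T=\Big\lceil\frac1h\log\frac{2R^2}\gamma\Big\rceil .$$
Require $\eta\le\min(\tau,p/2)$. Define affine functions $\psi_t=a_t+B_t\xi/\sqrt d$ by
$$\psi_0=\theta_0,\qquad\psi_{t+1}=\psi_t+hF_t,\qquad F_t=\theta_0-\psi_t+\lambda\Pi G(\psi_t).$$

Let $D_t=\|\psi_t-\theta^*\|_{\mathcal H}^2$. We have $D_0\le2R^2$. Assume inductively that $D_t\le2R^2$. Then $\|\psi_t\|_{\mathcal H}\le M$ and $\|F_t\|_{\mathcal H}\le3R+1/\tau$.

The regularizer contributes
$$\begin{aligned}\langle\theta_0-\psi_t,\psi_t-\theta^*\rangle_{\mathcal H}&=-D_t+\langle b,a_t-\theta^*\rangle+\operatorname{tr}(A^\top B_t)/d\\&\le-D_t/2+\|b\|^2/2+R\|B_t\|_*/d .\end{aligned}$$
Since $\psi_t-\theta^*$ is affine, $\Pi$ can be dropped from the inner product with it. Lemma A.1 then gives
$$\lambda\langle\Pi G(\psi_t),\psi_t-\theta^*\rangle_{\mathcal H}\le2\gamma-\gamma W_t,\qquad W_t=\mathbb E_\xi\,\mathbb E[\omega k(\langle\psi_t,z\rangle)]\ge0 .$$

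There are two cases.

- If $\|B_t\|_*<\nu d$, then $R\|B_t\|_*/d\le\gamma$.
- Otherwise Lemma A.2 gives $\gamma W_t\ge RM\ge R\|B_t\|_F/\sqrt d\ge R\|B_t\|_*/d$.

In both cases $\langle F_t,\psi_t-\theta^*\rangle_{\mathcal H}\le-D_t/2+\|b\|^2/2+3\gamma$. Since $h\|F_t\|_{\mathcal H}^2\le\gamma$, we obtain
$$D_{t+1}\le(1-h)D_t+h(\|b\|^2+7\gamma).$$
As $\|b\|^2+7\gamma\le2R^2$, this closes the induction. It also gives
$$D_T\le\|b\|^2+8\gamma=\|b\|^2+\varepsilon^2/2.\tag{6}$$

### A.4 SGD Tracks the Affine Process

By Gaussian integration by parts, the linear part of $G(\psi_t)$ is $J_tB_t\xi/\sqrt d$, where
$$J_t=\mathbb E_\xi\,\mathbb E[k'(\langle\psi_t,z\rangle)zz^\top],\qquad\|J_t\|_{\rm op}\le\tau^{-2}.$$
So $B_{t+1}=(1-h)B_t+hA+h\lambda J_tB_t$. With $\Lambda=1+h\tau^{-2}$, induction gives $\|B_t\|_{\rm op}\le R\Lambda^t$.

Let $E_t=(\mathbb E\|\theta_t-\psi_t\|^2)^{1/2}$, so that $E_0=0$. Given the past, the batch average in (4) has mean $G(\theta_t)$ and total variance at most $d/(m\tau^2)$. The Lipschitz bound on $G$ and Lemma A.3 give, for $t<T$,
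$$E_{t+1}\le\Lambda E_t+h\zeta,\qquad\zeta=\tau^{-1}\sqrt{d/m}+\sqrt2\,\tau^{-3}R^2\Lambda^{2T}\eta^{1/6}.$$
Hence $E_T\le hT\Lambda^T\zeta$.

The numbers $h,\tau,T,\Lambda$ depend only on $(\varepsilon,\kappa,R)$. We can therefore choose $C$ large and $\eta$ small, in terms of these alone, so that $E_T\le\varepsilon^2/(8R)$. By (6),
$$\mathbb E\|\theta_T-\theta^*\|^2\le(\sqrt{D_T}+E_T)^2\le D_T+4RE_T\le\|b\|^2+\varepsilon^2 .\qquad∎$$

## B Proof of Corollary 3.2

Let $\Delta(x)=\mathbb E[y_c-y_r\mid x]$ and $a(x)=\langle\theta^*,\varphi(x)\rangle$. The accuracy gap at $x$ equals $(2y^*-1)\Delta(x)$. So monotonicity gives
$$(2y^*-1)\Delta=|\Delta|,\qquad \Delta\,a=|\Delta|\,|a|,\qquad\mathbb E|\Delta|\ge\delta.\tag{7}$$

Put $L=2/\sqrt\delta$ and train on
$$z=(y_c-y_r)\,\varphi\,\mathbb 1\{\|\varphi\|\le L\sqrt d\}/L.$$
Then (2) holds, and C3 holds with $\eta=K/\sqrt d$. By Markov's inequality, truncation occurs with probability at most $\delta/4$.

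Choose $r\in(0,1)$ with $Kr^{1/K}\le\delta/4$. Let $\mathcal G=\{x:|a|>r,\ \|\varphi\|\le L\sqrt d\}$. With the convention $0/0=0$, set
$$\omega=\frac rL\,\mathbb 1_{\mathcal G}\,\mathbb 1\{y_c\ne y_r\}\,\frac{|\Delta(x)|}{\Pr[y_c\ne y_r\mid x]}\in[0,1].$$
For any even function $f\ge0$, (7) gives
$$\mathbb E[\langle\theta^*,z\rangle f(z)]\ge\frac rL\,\mathbb E\big[|\Delta|\mathbb 1_{\mathcal G}f(\varphi/L)\big]=\mathbb E[\omega f(z)].$$
This proves C1. For unit $v$, the event $\mathcal G\cap\{|\langle v,\varphi\rangle|>r\}$ fails with probability at most $3\delta/4$. So $\mathbb E[\omega\langle v,z\rangle^2]\ge(r/L)^3\delta/4$, which proves C2 with this value of $\kappa$.

For large $d$, Theorem 3.1 thus applies with any fixed accuracy $\varepsilon'$. A misclassified input has $|a|\le|\langle\theta_T-\theta^*,\varphi\rangle|$. So the expected error is at most $Kt^{1/K}+\varepsilon'^2/t^2$ for every $t\in(0,1)$. Choose $t$, and then $\varepsilon'$, to make this at most $\varepsilon$. ∎

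## C Proof of Theorem 4.1

In Appendices C and D, $x\sim\mathcal N(0,I_d)$, and $N$ is an independent standard normal variable. Its tail satisfies $\bar\Phi(t)=\Pr[N>t]\le\frac12\exp(-t^2/2)$ for $t\ge0$.

**Lemma C.1.** *Let $\mathbb Ew(x)^2\le1$ and $\zeta\in(0,1)$. There is a subspace $U_w$ of dimension at most $2\zeta^{-4}$ with the following property. For every subspace $U\supseteq U_w$, unit vector $v$ and Lipschitz $f:\mathbb R\to[0,1]$,*
$$\big|\mathbb E[w f(\langle v,x\rangle)]-\mathbb E[wf(X+sN)]\big|\le\zeta(1+\operatorname{Lip}f),$$
*where $X=\langle P_Uv,x\rangle$ and $s=\|P_{U^\perp}v\|$.*

*Proof.* Let $j=\lceil\zeta^{-2}\rceil$, and let a subscript $j$ denote truncation to Hermite degree at most $j$. The matrix $\mathbb E[\nabla w_j\nabla w_j^\top]$ has trace at most $j$. Let $U_w$ be the span of its eigenvectors with eigenvalue at least $\zeta^2$. Then $\dim U_w\le j/\zeta^2\le2\zeta^{-4}$.

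The claim is trivial if $s=0$. Otherwise let $u=P_{U^\perp}v/s$, and let $\mathsf A$ average over the coordinate $\langle u,x\rangle$. This operator is an orthogonal projection in $L^2$ that commutes with truncation. With $F(x)=f(\langle v,x\rangle)$, the difference to be bounded is
$$\langle w,(I-\mathsf A)F\rangle=\langle(I-\mathsf A)w_j,F\rangle+\langle w-w_j,(I-\mathsf A)(F-F_j)\rangle .$$
By the Gaussian Poincaré inequality in direction $u$, the first term is at most $\|\partial_uw_j\|_2\le\zeta$ in absolute value. The second is at most $\|F-F_j\|_2\le\|\nabla F\|_2/\sqrt j\le\zeta\operatorname{Lip}f$. ∎

**Parameters.** Let $\Delta(x)=\mathbb E[y_c-y_r\mid x]$ and $w=\Delta\langle\theta^*,x\rangle$. Then $\mathbb Ew^2\le1$. The hypotheses say that $\mathbb Ew\ge\kappa$ and $\mathbb E[w\mathbb 1\{|\langle v,x\rangle|\le1\}]\ge0$ for all $v$. Set
$$s_0=\frac{\varepsilon^2}{8R},\qquad q=\Big(\frac\kappa2\Big)^{1+2/s_0^2},\qquad\tau=\frac{q\varepsilon^2}{16R},\qquad\lambda=\frac{2R}{\tau q},\qquad\zeta=\frac{\tau^2q}{10}.$$
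Let $U=U_w+\operatorname{span}(\theta^*)$ and $f(t)=\exp(-t^2/2\tau^2)$.

**The mean update.** Fix $\theta\neq0$ in the unit ball. Put $v=\theta/\|\theta\|$, define $X$ and $s$ as in the lemma, and let $G=\mathbb E[f(\langle v,z\rangle)z]$. Then
$$\langle G,\theta\rangle\le\mathbb E[|N|f(N)]\le\tau^2,\qquad\langle G,\theta^*\rangle=\mathbb E[wf(\langle v,x\rangle)]\ge0 .$$
The last inequality holds because $f$ is a mixture of slab indicators.

Suppose that $s\ge s_0$, and put $\tilde s^2=s^2+\tau^2\in[s_0^2,2]$. Then
$$\mathbb E_Nf(X+sN)=(\tau/\tilde s)\exp(-X^2/2\tilde s^2).$$
Let $L=2\sqrt{\log(2/\kappa)}$. The quantity $\mathbb E[w\mathbb 1\{|X|\le r\}]$ is nonnegative for every $r>0$. For $r\ge L$ it is at least $\kappa-\Pr[|X|>L]^{1/2}\ge\kappa/2$. Therefore
$$\mathbb E\big[w\exp(-X^2/2\tilde s^2)\big]=\int_0^\infty\mathbb E[w\mathbb 1\{|X|\le r\}]\,\frac r{\tilde s^2}\exp\Big(-\frac{r^2}{2\tilde s^2}\Big)dr\ge\frac\kappa2\exp\Big(-\frac{L^2}{2s_0^2}\Big)=q .$$
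Since $\operatorname{Lip}f\le1/\tau$, Lemma C.1 gives $\langle G,\theta^*\rangle\ge\tau q/\sqrt2-2\zeta/\tau\ge\tau q/2$. So $\lambda\langle G,\theta^*\rangle\ge R\geq Rs$.

If instead $s<s_0$, then $Rs\le\varepsilon^2/8$. In both cases,
$$Rs-\lambda\langle G,\theta^*\rangle\le\varepsilon^2/8.\tag{8}$$

**Convergence.** Write $e=\theta_0-\theta^*$ and $D=\|\theta-\theta^*\|^2$. Since $\theta^*\in U$,
$$\langle e,\theta-\theta^*\rangle\le\tfrac12\|P_Ue\|^2+\tfrac12D+Rs.$$
Combining this with (8) and $\lambda\tau^2=\varepsilon^2/8$ gives
$$\langle\theta_0-\theta+\lambda G,\theta-\theta^*\rangle\le-\tfrac12D+\tfrac12\|P_Ue\|^2+\tfrac14\varepsilon^2 .$$
This also holds at $\theta=0$, where $G=\mathbb Ez$ and the terms $Rs$ and $\langle G,\theta\rangle$ are absent.

The update direction in (5) has second moment at most $V=(3R+\lambda\sqrt d)^2$. Take $h=\varepsilon^2/(4V)$. Projection does not increase the distance to $\theta^*$, so the squared distances $D_t$ of the iterates satisfy
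$$\mathbb ED_{t+1}\le(1-h)\,\mathbb ED_t+h\big(\|P_Ue\|^2+\tfrac34\varepsilon^2\big).$$
Since $D_0\le4$, the claimed bound holds after $\lceil h^{-1}\log(16/\varepsilon^2)\rceil$ steps. Both this number divided by $d$, and $\dim U$, are bounded by a polynomial in $R/(\varepsilon q)$. Hence both are at most $\Gamma$.

**Monotone teachers.** By (7) with $\varphi(x)=x$, we have $w=|\Delta|\,|\langle\theta^*,x\rangle|\ge0$. Since $\Pr[|N|\le t]\le t$,
$$\mathbb Ew=\int_0^\infty\mathbb E\big[|\Delta|\mathbb 1\{|\langle\theta^*,x\rangle|>t\}\big]dt\ge\int_0^\delta(\delta-t)\,dt=\delta^2/2 .\qquad∎$$

## D Proof of Theorem 4.2

### D.1 Upper Bound

Set
$$r=\varepsilon/4,\qquad L=\sqrt{2\log(4/\delta)},\qquad\zeta=\frac\delta{20}\,\bar\Phi\Big(\frac{L+1}r\Big).$$
Let $F(v)=\mathbb E[(y_c-y_r)\mathbb 1\{\langle v,x\rangle\ge0\}]$, and let $\hat F$ be its empirical version. By the VC inequality for halfspaces, $\sup_v|\hat F-F|\le\zeta$ with probability $0.9$ from $O(d/\zeta^2)$ pairs. This number is at most $d(1/\delta)^{C/\varepsilon^2}$. We work on this event.

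**The estimator.** Let $\mathcal V$ be the set of unit vectors $v$ with $\hat F(v)\ge\max\hat F-2\zeta$. Let $\mathcal N$ be a maximal $3r$-separated subset of $\mathcal V$, chosen without looking at $\theta_0$. Output the element $\hat\theta\in\mathcal N$ that maximizes $\langle\hat\theta,\theta_0\rangle$.

**The candidates lie near a small subspace.** Put $w(x)=\frac12(\Delta_+(x)+\Delta_-(-x))$, where $\Delta_\pm$ are the positive and negative parts of $\Delta$. By (7), $0\le w\le1$, $\mathbb Ew\ge\delta/2$, and
$$F(\theta^*)-F(v)=2\,\mathbb E[w\mathbb 1\{\langle v,x\rangle<0\}].$$
So $\theta^*\in\mathcal V$, and every $v\in\mathcal V$ has $\mathbb E[w\mathbb 1\{\langle v,x\rangle<0\}]\le2\zeta$.

Apply Lemma C.1 with $U=U_w$ and $f(t)=\min(1,\max(0,-t))$. For $v\in\mathcal V$ it gives $\mathbb E[wf(X+sN)]\le4\zeta$. If $s\ge r$, however,
$$\mathbb E[wf(X+sN)]\ge\mathbb E[w\mathbb 1\{X\le L\}]\,\bar\Phi\Big(\frac{L+1}r\Big)\ge\frac\delta4\,\bar\Phi\Big(\frac{L+1}r\Big)=5\zeta .$$
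So every $v\in\mathcal V$ lies within $r$ of $U$. The projections of $\mathcal N$ onto $U$ are then $r$-separated. Hence $|\mathcal N|\le(3/r)^{2\zeta^{-4}}$, a bound that does not depend on $d$.

**The student selects a good candidate.** The set $\mathcal N$ is independent of $\xi$. For large $d$, a union bound gives $\max_{v\in\mathcal N}|\langle v,\sigma\xi/\sqrt d\rangle|\le r^2$ with probability $0.9$. Some $v_0\in\mathcal N$ is within $3r$ of $\theta^*$, and $\langle\hat\theta,\theta^*\rangle\ge\langle v_0,\theta^*\rangle-2r^2$. Thus, with overall probability at least $0.8$,
$$\|\hat\theta-\theta^*\|^2\le9r^2+4r^2\le\varepsilon^2 .$$

### D.2 Lower Bound

Let $\mathbf e_1$ be the first coordinate vector, and set $r=5\varepsilon\le1/\sqrt2$. Choose at least $\exp(c_0d)$ unit vectors $v_i\perp\mathbf e_1$ with pairwise distances at least $1/2$, where $c_0>0$ is absolute. Put
$$\theta^i=\sqrt{1-r^2}\,\mathbf e_1+rv_i.$$
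These vectors are more than $2\varepsilon$ apart, so a successful estimator identifies $i$.

Define $L$ by $\bar\Phi(L)=2\delta$. Since $\delta\le1/8$, we have $L^2\ge c_1\log(1/\delta)$ for an absolute $c_1>0$. When $\theta^*=\theta^i$, use the teachers
$$y_c=\mathbb 1\{x_1\ge L,\ \langle\theta^i,x\rangle\ge0\},\qquad y_r=0 .$$
They disagree only where $y_c$ is correct. The bit $\mathbb 1\{x_1\ge L,\ \langle\theta^i,x\rangle<0\}$ has a mean $p$ that does not depend on $i$, and
$$p\le2\delta\,\bar\Phi\big(L\sqrt{1-r^2}/r\big)\le\delta\exp(-L^2/4r^2).$$
The accuracy gap is $2\delta-p\ge\delta$, so the teachers are $\delta$-monotone.

Draw $i$ uniformly. Each pair is determined by its input, which is independent of $i$, and by this bit, whose entropy is at most $2\sqrt p$. Comparing the law of $\theta_0$ with $\mathcal N(\sqrt{1-r^2}\,\mathbf e_1,\sigma^2I/d)$ bounds its mutual information with $i$ by $dr^2/(2\sigma^2)$. Fano's inequality therefore gives
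$$\tfrac23c_0d-\log2\le\frac{dr^2}{2\sigma^2}+2n\sqrt p .$$
For $\varepsilon\le c\sigma$ and large $d$, this forces
$$n\ge\frac{c_0d}{8\sqrt p}\ge\frac{c_0}8\,d\,(1/\delta)^{c_1/(200\varepsilon^2)}.$$
For $\varepsilon\le c$, the factor $c_0/8$ is absorbed into the exponent. ∎

## E Proof of Proposition 2.1

**(a)** The examples $(x,y_c)$ are independent of $(\theta^*,\theta_0)$. Let $\theta_0'$ be $\theta_0$ with its first coordinate set to zero. The posterior density of $\theta^*$ is proportional to $\exp(d\langle\theta^*,\theta_0'\rangle/\sigma^2)$, so the posterior mean is a positive multiple of $\theta_0'$. This direction therefore maximizes the expected cosine, and its cosine with $\theta^*$ tends to $(1+\sigma^2)^{-1/2}$ in probability.

**(b)** Condition on $\theta^*$. For both losses, the negative gradient is a nonnegative multiple of $z$ and depends on $\theta$ only through $\theta-\theta_0$. So $v=\theta-\theta_0$ is a nonnegative combination of observed deltas, and it is independent of $\xi$.

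Put $t=\tan(\pi\delta)$. Every delta satisfies $0\le\langle\theta^*,z\rangle\le tz_1$. Hence $v=\alpha\theta^*+u$, with $u\perp\theta^*$ and $0\le\alpha\le t\|u\|$. By independence,
$$\langle\theta,\theta^*\rangle=(1+o_P(1))(1+\alpha),\qquad\|\theta-\langle\theta,\theta^*\rangle\theta^*\|^2=(1+o_P(1))(\sigma^2+\|u\|^2).$$
Cauchy–Schwarz gives $(1+t\|u\|)^2\le(\sigma^{-2}+t^2)(\sigma^2+\|u\|^2)$, and the claim follows. ∎
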